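# Robust Dynamic Average Consensus over Strongly Connected Digraphs with Two-Bit Event-Triggered Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered dynamic average consensus algorithm of George, Yi and Yang needs an undirected graph, bounded differences of the reference signals and their derivatives, and a gain chosen from global information. We give an algorithm that needs none of these. It runs on any strongly connected digraph with lossless links. The agents are anonymous, know their out-degrees, distinguish their incoming links, and share an accuracy schedule $\varepsilon(t)\to0$. For scalar signals, each broadcast has two bits. If communication is instantaneous, with several broadcasts allowed at one instant, the error is $O(\varepsilon(t))$ for all continuous signals $\phi_i$ and all initial estimates. The number of broadcasts is at most linear in the number of unit excursions of the functions $\phi_i/\varepsilon$. The same orders hold with positive dwell times and delays, provided these shrink fast enough relative to the signals. For $\alpha$-Hölder signals, error $O(t^{-p})$ costs $O(T^{1+p/\alpha})$ broadcasts up to time $T$, and this order is worst-case optimal among deterministic algorithms. The constants depend on the graph.

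## I. Introduction

Suppose that each of $n$ agents in a network measures a signal $\phi_i(t)$. In dynamic average consensus, every agent must track $\bar\phi(t)=\frac1n\sum_i\phi_i(t)$ by exchanging messages with its neighbors. The problem underlies distributed estimation, optimization and formation control [2]. An algorithm is *exact* if its error tends to zero. It is *robust* if it needs no particular initial estimates, so that it can recover when the network splits.

With continuous communication, exact tracking is achieved by nonsmooth feedback [3], including robust and higher-order versions [4], [5]. Unbalanced digraphs are treated with real-valued exchanges in [6], [7]. Quantized averaging on such graphs is studied in [8]–[11], but for constant inputs.

Event-triggered algorithms communicate only at discrete times. Kia, Cortés and Martínez [12] obtain a bounded error on weight-balanced digraphs. The designs in [13], [14] use models of the agents or of the references. George, Yi and Yang [1, Theorems 2 and 3] obtain exactness, robustness and the absence of Zeno behavior, that is, finitely many events in every bounded interval. They assume that

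1. the graph is undirected and connected;
2. the differences of neighboring signals, and of their derivatives, are bounded;
3. each agent has a gain exceeding a quantity computed from these bounds and the incidence matrix of the whole graph.

Xu, Duan, Wen and Sun [15] address the third assumption, for undirected graphs and bounded signals with bounded derivatives. They also assert a uniform minimum inter-event time, which we discuss in Remark 3. Both [1] and [15] transmit real numbers, and neither gives a convergence rate. Directed networks are left as future work in [1].

Section IV presents a new algorithm and analyzes it under instantaneous communication. Section V adds dwell times and delays, and Section VI gives lower bounds. For agents that know their out-degrees, distinguish their incoming links and share a schedule $\varepsilon(t)\to0$, the results are as follows.

- With instantaneous communication, the first assumption of [1] is weakened to strong connectivity, the second is weakened to continuity, and the third is removed. The error is $O(\varepsilon(t))$ from any initial estimates (Theorem 1).
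- In that setting a broadcast has two bits, and the number of broadcasts is bounded explicitly by the movement of the scaled signals (Theorem 2).
- Both orders persist under sufficiently fast shrinking dwell times and delays (Theorems 3 and 4).
- For Hölder signals on a fixed graph, the number of broadcasts has the optimal worst-case order. This holds even in comparison with deterministic algorithms that send real numbers and know the graph (Corollary 3 and Theorem 5).

To our knowledge, no earlier event-triggered algorithm tracks the average of all continuous signals exactly on unbalanced digraphs, even with real-valued messages.

The building blocks are classical. We use a decaying scaling function as in [16], send-on-delta sampling [17], marked graphs [18], and chip-firing [19], [20]. Keeping undistributed mass in a separate variable resembles the surplus method of [8]. The scaling also plays the role of the leakage term in [1]. What is new is the way these are coupled, and the analysis of the resulting algorithm.

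## II. Preliminaries

### Notation

A bar denotes the mean over the agents. For a continuous function $f$ and $\delta>0$, the *excursion count* $N_\delta(f;T)$ is the largest $k$ for which there are times
$$t_0\le t_1<t_1'\le t_2<t_2'\le\dots\le t_k<t_k'\le T,\qquad |f(t_l')-f(t_l)|\ge\delta\quad(1\le l\le k).$$
It is finite by uniform continuity, and it is at most the total variation of $f$ divided by $\delta$. It is unchanged if $f$ is composed with a continuous nondecreasing map of $[t_0,T]$ onto itself.

### Network Model

Let $\mathcal G$ be a strongly connected simple digraph with $n\ge2$ agents, $m$ links and diameter $D$. A link $j\to i$ means that $i$ hears the broadcasts of $j$. Let $d_i$ be the out-degree of $i$, and let $\Delta=\max_i d_i$. The graph is *balanced* if every in-degree equals the corresponding out-degree. Undirected graphs, with each edge counted as two links, are balanced. Set
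$$h=\begin{cases}(n-1)D,&\mathcal G\text{ balanced},\\ (n-1)(1+\Delta+\dots+\Delta^{D-1}),&\text{otherwise.}\end{cases}$$

Suppose that the agents hold tokens. An agent $i$ with at least $d_i$ tokens can *pass*, which moves one token along each of its outgoing links. The following is a version of the chip-firing bounds in [19], [20].

**Lemma 1.** *Start from any placement of $Q$ tokens. A sequence of passes in which some agent $u$ never passes has length at most $hQ$.*

**Proof.** Consider a finite such sequence, and let $v_i$ be the number of passes by $i$. Take a link $j\to k$. Agent $k$ ends with at least $v_j-d_kv_k$ tokens, so $v_j\le\Delta v_k+Q$.

If $\mathcal G$ is balanced, this improves to $v_j\le v_k+Q$. Indeed, suppose that $v_j>v_k$, and let $S=\{i:v_i>v_k\}$. The same number $e$ of links enter and leave $S$, and $j\to k$ leaves it. Thus the net number of tokens lost by $S$ is at least $v_j+(e-1)v_k-ev_k=v_j-v_k$. This loss is at most $Q$.

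Iterate the relevant inequality along a shortest path from each agent to $u$, use $v_u=0$, and sum. ∎

## III. Problem Formulation

Agent $i$ measures $\phi_i:[t_0,\infty)\to\mathbb R$ and produces an estimate $x_i(t)$. Its error is $\tilde x_i=x_i-\bar\phi$. Vector signals are handled by running one copy of the algorithm for each coordinate.

**Assumption 1.** The digraph $\mathcal G$ is strongly connected and its links lose no messages. Each agent knows its out-degree and can tell its incoming links apart.

**Assumption 2.** Each $\phi_i$ is continuous.

On an undirected graph the out-degree equals the number of incoming links, so both assumptions hold in the setting of [1]. On digraphs, deterministic anonymous agents that broadcast cannot in general compute even a static average without knowing their out-degrees [21].

The agents share a continuous function $\varepsilon(t)>0$ with $\varepsilon(t)\to0$. It is a free design choice and need not depend on the graph or the signals. We write
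$$\psi_i(t)=\phi_i(t)/\varepsilon(t),\qquad N(T)=\sum_{i=1}^nN_1(\psi_i;T).$$

## IV. Event-Triggered Robust Dynamic Average Consensus Algorithm

### A. Event-Triggered Algorithm

It suffices to track $\bar\psi$ with bounded error, since multiplication by $\varepsilon(t)$ makes every bounded offset vanish. We turn the unit rises and falls of $\psi_i$ into tokens, in two separate *channels* $\sigma\in\{+1,-1\}$. An agent changes its estimate by absorbing a token. Credits prevent it from absorbing many more tokens than its in-neighbors, and it passes on the tokens that it cannot absorb.

Agent $i$ stores two real numbers $y_i$ and $q_i$. In each channel it stores a token count $\rho_i^\sigma$, and a credit count $w_{ij}^\sigma$ for each incoming link $j\to i$. These counts are nonnegative integers. The estimate is
$$x_i(t)=\varepsilon(t)\,y_i(t).$$
Agent $i$ is *blocked* in channel $\sigma$ if $w_{ij}^\sigma=0$ for some in-neighbor $j$. There are three rules.

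- **Pulse.** As soon as $\sigma(\psi_i-q_i)\ge1$, the agent adds $\sigma$ to $q_i$ and adds $1$ to $\rho_i^\sigma$. Nothing is sent.
- **Absorb.** This action is enabled if $i$ is not blocked and $\rho_i^\sigma\ge1$. The agent subtracts $1$ from $\rho_i^\sigma$ and from every $w_{ij}^\sigma$, adds $\sigma$ to $y_i$, and broadcasts $(\mathsf A,\sigma)$. On receipt, each out-neighbor $k$ adds $1$ to $w_{ki}^\sigma$.
- **Pass.** This action is enabled if $i$ is blocked and $\rho_i^\sigma\ge d_i$. The agent subtracts $d_i$ from $\rho_i^\sigma$ and broadcasts $(\mathsf P,\sigma)$. On receipt, each out-neighbor $k$ adds $1$ to $\rho_k^\sigma$.

There are four possible messages, so each broadcast has two bits. An *execution* is a time-stamped sequence of pulses, actions and deliveries. The state at time $t$ means the state after all steps stamped $t$. A channel is *at rest* if none of its actions is enabled and none of its messages is in transit. It then stays at rest until its next pulse.

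In a given channel, the *stock* of a link is its credit count plus the number of $\mathsf A$-messages in transit on it. A state is *admissible* if $|\psi_i-q_i|<1$ for all $i$ and, in each channel, every directed cycle has positive total stock. Both conditions can be met locally. Finitely many pulses enforce the first, and positive initial credits enforce the second. The initial estimates and token counts are arbitrary.

We use the following quantities in the analysis.

- $Q^\sigma(t)$ is the number of tokens in channel $\sigma$, held or in transit.
- $Q_0$ is the larger of the two initial values of $Q^\sigma$.
- $b$ is the least number such that, in each channel, every agent is joined to every other by a directed path of initial stock at most $b$.
- $E_i$ is the initial value of $|\tilde x_i|/\varepsilon$, before any step is taken.

Finally, put
$$\kappa=2b+1+\frac{Q_0+m}{n}.$$
With no initial tokens and one credit per link, $\kappa=2D+1+m/n$.

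### B. Convergence Result

The next lemma holds for any timing of the actions and deliveries.

**Lemma 2.** *In every execution from an admissible state, the following hold.*

*(a) The stock of each directed cycle is constant. If a channel has no $\mathsf A$-message in transit, then some agent is not blocked in that channel.*

*(b) For all $i$ and $t$,*
$$\frac{|\tilde x_i(t)|}{\varepsilon(t)}\le E_i+2b+2+\frac{Q_0+\max_\sigma Q^\sigma(t)}{n}.\tag{1}$$

**Proof.** Let $c_i^\sigma$ count the absorptions by $i$ in channel $\sigma$. The stock of $j\to i$ equals its initial value plus $c_j^\sigma-c_i^\sigma$. Summing around a cycle proves the first claim of (a). Suppose that all agents are blocked and no $\mathsf A$-message is in transit. Then every agent has an incoming link of zero stock. Following such links backward produces a cycle of zero stock, a contradiction.

For (b), stocks are nonnegative, so $c_i^\sigma-c_j^\sigma$ is at most the initial stock of $j\to i$. Summing along paths gives $|c_i^\sigma-c_j^\sigma|\le b$ for all pairs of agents. Let a superscript $0$ denote an initial value. Since $y_i-y_i^0=c_i^+-c_i^-$,
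$$|y_i-y_i^0-(\bar c^+-\bar c^-)|\le2b.\tag{2}$$

Let $I^\sigma$ count the pulses in channel $\sigma$. Passes conserve tokens, so $n\bar c^\sigma=I^\sigma+Q^{\sigma,0}-Q^\sigma(t)$. Also $I^+-I^-=\sum_i(q_i-q_i^0)$. Since $|\psi_i-q_i|<1$ both initially and at time $t$,
$$\big|\bar c^+-\bar c^--\big(\bar\psi(t)-\bar\psi(t_0)\big)\big|\le2+\frac{Q_0+\max_\sigma Q^\sigma(t)}n.\tag{3}$$
Now $\tilde x_i/\varepsilon=y_i-\bar\psi$, so (2) and (3) give (1). ∎

By *instantaneous communication* we mean the following triggering law. Every message is delivered as soon as it is sent. At each instant, after the pulses, enabled actions are performed one at a time, in any order, until none remains. An agent may therefore broadcast several times at one instant. Section V removes this feature.

**Theorem 1.** *Under Assumptions 1 and 2 and instantaneous communication, every execution from an admissible state is defined on $[t_0,\infty)$ and has finitely many broadcasts in each bounded interval. Moreover,*
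$$|x_i(t)-\bar\phi(t)|\le(E_i+\kappa)\,\varepsilon(t)\qquad\text{for all }i\text{ and all }t\ge t_0.$$

**Proof.** We first show that each instant has finitely many actions. Fix an instant and a channel, and let $Q$ be its number of tokens after the pulses. At most $Q$ absorptions follow. Call a maximal sequence of consecutive passes in this channel, at this instant, a *run*. Credits are constant during a run. By Lemma 2(a), some agent is unblocked throughout the run and hence does not pass. By Lemma 1, the run has length at most $hQ$. The channel therefore comes to rest after finitely many actions.

After $t_0$, actions occur only at pulse times. By continuity, $q_i=\psi_i$ just after each pulse of agent $i$. Hence $\psi_i$ changes by exactly $1$ between consecutive pulses, and the numbers of pulses up to time $T$ satisfy
$$I^++I^-\le n+N(T)<\infty.\tag{4}$$
This proves the first assertion.

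At rest, an unblocked agent has no token and a blocked agent has at most $d_i-1$ tokens. Thus $Q^\sigma(t)\le m-n$ for all $t$. Substituting in (1) completes the proof. ∎

### C. Exclusion of Zeno Behavior

Theorem 1 already excludes Zeno behavior. We now bound the number of events.

**Theorem 2.** *Under the hypotheses of Theorem 1, the total number of broadcasts in $[t_0,T]$ is at most*
$$C_0+(2hm+1)\,N(T),$$
*where $C_0$ depends only on $\mathcal G$ and $Q_0$.*

**Proof.** Fix a channel. At $t_0$ there are at most $Q_0$ absorptions and at most $Q_0+1$ runs, each of length at most $hQ_0$.

At a later instant, at most $n$ pulses enter a channel holding at most $m-n$ tokens. Every later run therefore has length at most $hm$. In $(t_0,T]$ there are at most $m-n+I^\sigma$ absorptions. Each run follows a pulse or an absorption, so there are at most $m-n+2I^\sigma$ runs. The number of actions in $(t_0,T]$ is thus at most
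$$(m-n)(1+hm)+(1+2hm)I^\sigma.$$
Sum over the two channels and apply (4). ∎

**Remark 1.** On undirected and balanced graphs, the factor $2hm+1$ is at most $2nDm$. On unbalanced graphs our bound can be exponential in $D$. Note also that $N(T)$ measures $\phi_i/\varepsilon$, so a constant nonzero signal still causes broadcasts. The same scaling is what makes the algorithm forget its initial errors.

### D. Implementation

No agent needs $n$, $D$, $h$, an identifier, or a bound on the signals. In the setting of Theorem 1, token counts never exceed $\max\{Q_0,m\}$, and credit counts exceed their initial values by at most $b$.

As an illustration, take the unbalanced graph with links $1\to2$, $2\to3$, $3\to1$ and $1\to3$. Start with one credit per link and no tokens, and let only $\psi_1$ rise. Agent 1 absorbs the first token and becomes blocked. It holds the second, because $d_1=2$. On the third it passes, and agents 2 and 3 absorb one token each. Every $y_i$ has now risen by $1$, as has $\bar q$, and all counts have returned to their initial values.

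Network changes need only local handling. Each agent uses its current out-degree. The credits and messages of a removed link are discarded, and a new link receives one credit in each channel. A joining agent starts with any estimate and with $|\psi_i-q_i|<1$.

**Corollary 1.** *Suppose that agents and links are added or removed finitely many times, and that every connected component is strongly connected at all times. Under the remaining hypotheses of Theorem 1, the agents of each final component track that component's average with error $O(\varepsilon(t))$.*

**Proof.** After a change, every cycle either existed before or contains a new link. In both cases it has positive stock, so the state remains admissible. Apply Theorem 1 to each component from the time of each change. An isolated agent is never blocked and absorbs all its own tokens, so the claim holds for it as well. ∎

**Remark 2.** For bounded signals, convergence does not require identical schedules. If agent $i$ uses $\varepsilon_i$, the proof of Theorem 1 gives
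$$x_i=\frac1n\sum_j\frac{\varepsilon_i}{\varepsilon_j}\phi_j+O(\varepsilon_i).$$
It suffices that $\varepsilon_i\to0$ and $\varepsilon_i/\varepsilon_j\to1$. A power-law schedule therefore tolerates constant clock offsets.

## V. Algorithm with Separated Events and Delays

### A. Paced Algorithm

Let $\tau(t)>0$ be continuous and nonincreasing, and define
$$\vartheta(t)=\int_{t_0}^t\frac{dt'}{2\tau(t')}.$$
Agent $i$ makes its first broadcast as soon as it has an enabled action. Its later event times are
$$t^i_{k+1}=\min\{t:\ \vartheta(t)\ge\vartheta(t^i_k)+\tfrac12\ \text{ and } i\text{ has an enabled action}\}.\tag{5}$$
At each event it performs one action. If both channels have an enabled action, it chooses the channel that it did not serve last. By monotonicity of $\tau$,
$$t^i_{k+1}-t^i_k\ge\tau(t^i_{k+1})>0.$$
Messages may be delayed and reordered. We require only that a message sent at $t$ arrive at a time $t'$ with
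$$0\le t'-t\le2\tau(t').\tag{6}$$

Call $s=\vartheta(t)$ the *virtual time*. The convergence proof uses two properties.

- **(P1)** If an agent has an enabled action in a channel at virtual time $s$, it acts in that channel during $(s,s+1]$.
- **(P2)** Every message in transit at virtual time $s$ is delivered by $s+1$.

An agent with an enabled action in a channel keeps one until it acts there, because its counts can only increase in the meantime. Thus (5) and the alternation rule give (P1). Condition (6) gives (P2).

We also need virtual time to run faster than the scaled signals move.

**Assumption 3.** As $t\to\infty$,
$$\max_i\ \sup\{|\psi_i(t')-\psi_i(t)|:\ \vartheta(t)\le\vartheta(t')\le\vartheta(t)+1\}\to0.$$

This condition involves no graph parameter. Corollary 3 shows how to meet it without knowing the constants of the signals.

### B. Convergence Result

Tokens can now accumulate. The key point is that a backlog produces an absorption within a time that does not depend on its size. Set
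$$K=2hm+3.$$

**Lemma 3.** *Consider an execution from an admissible state that satisfies (P1) and (P2). Suppose that a channel has no absorption in the virtual interval $(s,s+K]$.*

*(a) The channel has fewer than $m$ tokens at time $s$.*

*(b) If it also has no pulse in that interval, it is at rest at time $s+K$.*

**Proof.** All times in this proof are virtual. Every $\mathsf A$-message has arrived by $s+1$, so the credits are constant on $[s+1,s+K]$. The set $U$ of unblocked agents is then fixed, and it is nonempty by Lemma 2(a). Its members do not pass during $(s+1,s+K]$. They hold no token during $[s+1,s+K-1]$, since otherwise (P1) would force an absorption.

(a) Suppose that there are at least $m$ tokens at time $s$, and hence at time $s+1$. Choose $m$ of the tokens present at $s+1$, and place each at its holder or addressee. From this placement, build an auxiliary sequence of passes $i_1,i_2,\dots$ as follows. While no member of $U$ has a token, some agent $i\notin U$ has at least $d_i$ tokens, because $\sum_i(d_i-1)<m$. Let that agent pass. By Lemma 1, the construction stops after $\ell\le hm$ passes, with a token in $U$.

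Let $v_i^k$ be the number of occurrences of $i$ among $i_1,\dots,i_k$. We claim that for $0\le k\le\ell$, the actual execution has delivered the following by time $s+2+2k$: all the chosen tokens, and, for every $i$, all copies of at least $v_i^k$ passes made by $i$ after $s+1$.

For $k=0$ this is (P2). Assume it for some $k<\ell$, and put $i=i_{k+1}$. If $i$ has already made more than $v_i^k$ passes, the additional pass is delivered within one unit. Otherwise it has made exactly $v_i^k$ passes. It has been supplied with at least as many tokens as in the auxiliary sequence, and it has absorbed none. It therefore holds at least $d_i$ tokens. By (P1) it passes within one unit, and by (P2) the pass is delivered within another. This proves the claim.

Taking $k=\ell$, some member of $U$ holds a token at time $s+2+2\ell\le s+K-1$. This is a contradiction.

(b) By (a), the number of tokens stays constant and below $m$. Count tokens in transit at their addressees. Lemma 1 then shows that $(s+1,s+K]$ contains at most $hm$ passes. Divide this interval into $hm+1$ half-open intervals of length $2$. One of them contains no action. At its midpoint, no message is in transit by (P2), and no action is enabled by (P1). The channel is at rest there and stays at rest until $s+K$. ∎

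**Theorem 3.** *Let $\vartheta$ be any increasing continuous bijection from $[t_0,\infty)$ to $[0,\infty)$. Under Assumptions 1–3, every execution from an admissible state that satisfies (P1) and (P2) obeys*
$$|x_i(t)-\bar\phi(t)|\le(E_i+\kappa+2)\,\varepsilon(t)\qquad\text{for all sufficiently large }t.\tag{7}$$
*In particular, this holds for the triggering law (5) with delays satisfying (6).*

**Proof.** Fix a channel and work in virtual time. Let $Q(s)$ be its number of tokens, and let $I(s',s]$ be its number of pulses in $(s',s]$.

By Assumption 3, there is $s_1$ after which each $\psi_i$ changes by less than $1$ over any interval of length at most $2nK$. After $s_1$, consecutive pulses of one agent are therefore more than $2nK$ apart. Hence
$$I(s',s]\le n+\frac{s-s'}{2K}\quad(s_1\le s'\le s),\qquad I(0,s]\le\frac{s}{2K}+O(1).\tag{8}$$

Given $s$, consider the nonnegative times $s-kK$, $k=0,1,\dots$. Suppose that $Q\ge m$ at all of them. By Lemma 3(a), each interval between consecutive ones contains an absorption, so
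$$Q(s)\le Q_0+I(0,s]-\lfloor s/K\rfloor.$$
By (8), the right side is negative for large $s$, which is impossible.

For large $s$ there is thus a least $k$ with $Q(s-kK)<m$. Lemma 3(a) gives at least $k-1$ absorptions after that time, so
$$Q(s)\le m+I(s-kK,s]-k.\tag{9}$$
If $s-kK<s_1$, then $k>(s-s_1)/K$, and the right side of (9) is again negative for large $s$. Therefore $s-kK\ge s_1$. Now (8) and (9) give
$$Q(s)\le m+n+k/2-k\le m+n.$$
Substituting in (1) proves (7). ∎

If the signals themselves drive the virtual time, Assumption 3 holds automatically. This gives separated events for every continuous signal.

**Corollary 2.** *Under Assumptions 1 and 2, and with zero transmission delay, there is a version of the algorithm with five possible messages that satisfies (7) from every admissible state. The event times of each agent are strictly increasing and have no finite accumulation point.*

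**Proof.** Put $\hat t_0=t_0$. Let $\hat t_{k+1}$ be the first time $t>\hat t_k$ at which either $t=\hat t_k+1$, or $|\psi_i(t)-\psi_i(\hat t_k)|\ge\varepsilon(\hat t_k)$ for some $i$. An agent that detects this condition broadcasts. An agent that hears a broadcast also broadcasts, unless it has already done so at that instant. By strong connectivity, every agent broadcasts exactly once at $\hat t_{k+1}$, and so it knows this time. Each broadcast carries one action, chosen by the alternation rule, or an empty symbol if no action is enabled.

On a bounded interval, $\varepsilon$ has a positive lower bound and the $\psi_i$ are uniformly continuous. Hence $\hat t_k\to\infty$. Let $\vartheta$ be piecewise linear with $\vartheta(\hat t_k)=k/2$. Then (P1) and (P2) hold. A virtual interval of length $1$ is covered by three intervals $[\hat t_k,\hat t_{k+1}]$, on each of which $\psi_i$ has oscillation at most $2\varepsilon(\hat t_k)$. Thus Assumption 3 holds, and Theorem 3 applies. ∎

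We do not claim a bound linear in $N(T)$ for this version, because of its empty broadcasts.

### C. Number of Broadcasts

**Theorem 4.** *Under Assumptions 1 and 2, the triggering law (5) and the delay bound (6), each agent makes at most $C_1+6K\,N(T)$ broadcasts in $[t_0,T]$, from any admissible state. Here $C_1$ depends only on $\mathcal G$ and $Q_0$.*

**Proof.** Divide virtual time into the windows $J_k=(kK,(k+1)K]$, $k\ge0$, and fix a channel. Suppose that $J_k$, with $k\ge1$, contains an action. By Lemma 3(b), either $J_{k-1}$ contains an absorption or a pulse, or a pulse precedes that action within $J_k$.

Each absorption accounts in this way for at most one window, and each pulse for at most two. Up to time $T$ there are at most $Q_0+I^\sigma$ absorptions. Hence at most $1+Q_0+3I^\sigma$ windows contain an action of this channel up to time $T$. By (5), an agent broadcasts at most $2K$ times in a window, and at most once at $t_0$. Sum over the channels and use (4). ∎

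**Corollary 3.** *Let $t_0=0$ and $\varepsilon(t)=(1+t)^{-p}$ with $p>0$. Suppose that Assumption 1 holds, that the initial state is admissible, and that for some $\alpha\in(0,1]$ and some unknown $L$,*
$$|\phi_i(t')-\phi_i(t)|\le L|t'-t|^\alpha\qquad\text{whenever }|t'-t|\le1.\tag{10}$$
*Use either instantaneous communication, or (5) and (6) with $\tau(t)=o(t^{-p/\alpha})$. Then the error is $O(t^{-p})$, and $O(T^{1+p/\alpha})$ bits are broadcast in $[0,T]$.*

**Proof.** Condition (10) gives $|\phi_i(t)|=O(1+t)$. Hence there is $C$ such that
$$|\psi_i(t')-\psi_i(t)|\le C(1+t)^p(t'-t)^\alpha\qquad(0\le t'-t\le1).$$
A unit excursion in $[0,T]$ therefore lasts at least a constant times $(1+T)^{-p/\alpha}$. This gives $N(T)=O(T^{1+p/\alpha})$. A unit virtual interval starting at $t$ has real length at most $2\tau(t)$, so the same estimate gives Assumption 3. Apply Theorems 1–4. ∎

## VI. Lower Bounds

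We now consider an arbitrary deterministic algorithm with zero transmission delay and a fixed initial state. It may use identifiers, knowledge of $\mathcal G$, unlimited memory and real-valued messages. We assume only causality: what an agent does up to time $t$ is determined by its own signal and the messages it receives up to time $t$. The following indistinguishability argument is standard.

**Lemma 4.** *Take two families of signals $\phi$ and $\phi'$ that agree up to time $t$ and afterwards differ only at agent $j$. Suppose that $j$ makes no broadcast during $(t,t']$ in either execution. Then in one of the executions, some agent has error at least $|\phi_j(t')-\phi_j'(t')|/(2n)$ at time $t'$.*

**Proof.** Up to time $t'$, the other agents have the same signals and hear the same messages from $j$ in both executions. Their estimates therefore agree. The two averages differ by $|\phi_j(t')-\phi_j'(t')|/n$. ∎

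**Theorem 5.** *Consider a deterministic causal algorithm, and let $\kappa'>0$.*

*(a) Suppose that it guarantees $|\tilde x_i(t)|\le\kappa'\varepsilon(t)$ on $[t_0,T]$, for all $i$ and all continuous signals with given initial values. Let $\delta>2n\kappa'$, and let $\psi_1,\dots,\psi_n$ be the scaled versions of any such signals. Then there are continuous nondecreasing maps $\theta_j$ of $[t_0,T]$ onto itself such that, for the signals $\varepsilon(t)\psi_j(\theta_j(t))$, every agent $j$ broadcasts at least $N_\delta(\psi_j;T)$ times.*

*(b) Let $t_0=0$, and fix $p>0$, $L>0$ and $\alpha\in(0,1]$. Suppose that the algorithm guarantees $|\tilde x_i(t)|\le\kappa'(1+t)^{-p}$ for all $i$, all $t$, and all signals that start at zero and satisfy (10). Then there is $c>0$ such that, for every large $T$, some such signals cause at least $cT^{1+p/\alpha}$ broadcasts in $[0,T]$.*

**Proof.** (a) Choose $N_\delta(\psi_j;T)$ excursions of each $\psi_j$. List them all, keeping those of each agent in their natural order. Divide $[t_0,T]$ into two consecutive intervals for each excursion, followed by one final interval.

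Consider the two intervals assigned to an excursion $[t_l,t_l']$ of $\psi_j$. Keep all maps other than $\theta_j$ constant on them. On the first interval, advance $\theta_j$ to $t_l$. On the second there are two options: keep $\theta_j$ at $t_l$, or advance it to $t_l'$. At the end of that interval, the two resulting signals differ by more than $2n\kappa'\varepsilon$. By Lemma 4 and the guarantee, agent $j$ broadcasts during the interval under at least one option. Choose that option and continue. By causality, later choices do not affect this broadcast. On the final interval, advance every $\theta_j$ to $T$.

(b) Put $a=3n\kappa'(T/2)^{-p}$ and $\lambda=(a/L)^{1/\alpha}$. Place $\lfloor T/(4\lambda)\rfloor$ consecutive intervals of length $2\lambda$ in $[T/2,T]$. Keep all signals at zero except $\phi_1$. On each interval, let $\phi_1$ be either zero or a symmetric triangular bump of height $a$. Every such signal satisfies (10), because
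$$|\phi_1(t')-\phi_1(t)|\le a\min\{1,|t'-t|/\lambda\}\le L|t'-t|^\alpha.$$
The quantity $a/(2n)$ exceeds the permitted error throughout $[T/2,T]$. By Lemma 4, applied at the midpoint of an interval, one of the two options forces agent 1 to broadcast in that interval. Choose these options successively. The number of intervals is at least $cT^{1+p/\alpha}$ for large $T$. ∎

Part (b) matches the order in Corollary 3. Part (a) applies to every family of continuous paths, under a suitable timing, and the upper bound of Theorem 2 is the same for all such timings. The two bounds differ by the excursion threshold and by constants depending on the graph and the initial state.

**Remark 3.** We let the dwell time tend to zero, whereas [15] asserts exactness with a constant dwell time for bounded signals with bounded derivatives. Lemma 4 is incompatible with that assertion. In a window shorter than the dwell time, place two consecutive optional smooth bumps of a fixed height $a$ in one signal. If some option for the first bump causes that agent to broadcast, choose it. The agent is then silent under both options for the second bump. Otherwise it is silent under both options for the first. In either case some choice produces an error of at least $a/(2n)$, and this can be repeated indefinitely. In the proof in [15], the Lyapunov function increases when the triggering variables are reset, and these jumps are omitted when its derivative is integrated.

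## VII. Conclusion

Exact and robust dynamic average consensus is possible on every strongly connected digraph with two-bit event-triggered broadcasts, when the agents know their out-degrees, distinguish their incoming links and share an accuracy schedule. With instantaneous communication, continuity is the only condition on the signals and the convergence rate can be prescribed. Sufficiently fast shrinking dwell times and delays preserve the orders of the error and of the number of broadcasts. For Hölder signals, the latter order is worst-case optimal among deterministic algorithms. We have not determined the best dependence on the graph, and we have not treated message loss or infinitely many network changes.

## References

[1] J. George, X. Yi and T. Yang, "Distributed robust dynamic average consensus with dynamic event-triggered communication," arXiv:1809.06910, 2018.

[2] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, vol. 39, 2019.

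[3] F. Chen, Y. Cao and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Automatic Control*, vol. 57, pp. 3169–3174, 2012.

[4] J. George, R. A. Freeman and K. M. Lynch, "Robust dynamic average consensus algorithm for signals with bounded derivatives," *Proc. American Control Conference*, pp. 352–357, 2017.

[5] R. Aldana-López, R. Aragüés and C. Sagüés, "REDCHO: Robust exact dynamic consensus of high order," *Automatica*, vol. 141, 2022.

[6] S. Sun, F. Chen and W. Ren, "Distributed average tracking in weight-unbalanced directed networks," *IEEE Trans. Automatic Control*, vol. 66, pp. 4436–4443, 2021.

[7] C. Li, H. Xin, J. Wang, M. Yu and X. Gao, "Dynamic average consensus with topology balancing under a directed graph," *Int. J. Robust and Nonlinear Control*, vol. 29, pp. 3014–3026, 2019.

[8] K. Cai and H. Ishii, "Quantized consensus and averaging on gossip digraphs," *IEEE Trans. Automatic Control*, vol. 56, 2011.

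[9] C.-S. Lee, N. Michelusi and G. Scutari, "Finite rate distributed weight-balancing and average consensus over digraphs," arXiv:1901.00611.

[10] A. I. Rikos and C. N. Hadjicostis, "Event-triggered quantized average consensus via mass summation," arXiv:2003.14183.

[11] "Average consensus with dynamic quantization framing and finite-time termination over limited-bandwidth directed networks," arXiv:2512.24700.

[12] S. S. Kia, J. Cortés and S. Martínez, "Distributed event-triggered communication for dynamic average consensus in networked systems," *Automatica*, vol. 59, pp. 112–119, 2015.

[13] Y. Zhao, C. Xian, G. Wen, P. Huang and W. Ren, "Design of distributed event-triggered average tracking algorithms for homogeneous and heterogeneous multiagent systems," *IEEE Trans. Automatic Control*, vol. 67, pp. 1269–1284, 2022.

[14] T. Xu, X. Yi, Z. Duan, G. Chen and G. Wen, "Dynamic event-triggering mechanism and its application to dynamic average tracking," *IEEE Trans. Automatic Control*, vol. 70, pp. 4548–4561, 2025.

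[15] T. Xu, Z. Duan, G. Wen and Z. Sun, "A novel dynamic event-triggered mechanism for dynamic average consensus," arXiv:2311.13371.

[16] T. Li, M. Fu, L. Xie and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[17] M. Miśkowicz, "Send-on-delta concept: An event-based data reporting strategy," *Sensors*, vol. 6, 2006.

[18] F. Commoner, A. W. Holt, S. Even and A. Pnueli, "Marked directed graphs," *J. Computer and System Sciences*, vol. 5, 1971.

[19] G. Tardos, "Polynomial bound for a chip firing game on graphs," *SIAM J. Discrete Mathematics*, vol. 1, 1988.

[20] A. Björner and L. Lovász, "Chip-firing games on directed graphs," *J. Algebraic Combinatorics*, vol. 1, 1992.

[21] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," *Proc. Allerton Conference*, 2015.
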